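# The Repertoire of a Dynamic Stochastic Synapse on a Poisson Spike Train

Claude

*Autonomous unpublished manuscript*

## Abstract

In the synapse model of Maass and Zador, plasticity can select which spikes of a train cause release. For three spikes, most release patterns can be made arbitrarily likely. We ask how many patterns can be made arbitrarily likely on a Poisson train of $n$ spikes, when the time constant of facilitation is fixed and all other parameters may be fitted to the train.

For the original model the expected number is $\Theta(n^4)$. If the vesicle pool recovers as a positive sum of $k$ exponentials, with $k$ fixed, it is $\Theta(n^{4k})$. This growth saturates: with high probability, all mixtures of exponentials together, power laws included, yield $\exp(\Theta(\log^3 n))$ patterns. If instead there are arbitrarily many separate pools, each recovering exponentially, the number is $\exp(\Theta(n^{2/3}))$ with high probability.

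## 1 Introduction

A dynamic synapse maps a spike train to a pattern of releases and failures. [Maass and Zador, 1999] determine which patterns of length three can be made arbitrarily likely, and leave longer trains to simulation. They also suggest giving their model several time scales. This raises a question: how large is the repertoire of a synapse on a long, typical spike train, and what does each further time scale add to it?

Related counts are known for neurons. [Zador and Pearlmutter, 1996] show that an integrate-and-fire unit with adjustable threshold and time constant has VC dimension logarithmic in the input bandwidth. [Nguyen et al., 2025] show that a discrete-time unit with fixed leak produces at most quadratically many spike patterns as its constant input varies. [Dold et al., 2026] bound the number of causal pieces of single-spike networks. For synapses, [Natschläger and Maass, 2001] treat the converse problem of fitting a spike train to given parameters. We know of no published count of release patterns on random trains.

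Several of our ingredients are known. Random inputs limit the number of behaviors of parametrized greedy algorithms in the smoothed analysis of [Gupta and Roughgarden, 2017]. A cubed logarithm appears in the metric entropy of Laplace transforms [Gao et al., 2010], and our use of geometrically spaced rates goes back to [Newman, 1964]. The exponent $2/3$ is familiar from convex lattice polygons [Bárány, 1995], and we use the entropy bound of [Bronshtein, 1976] for convex functions. The new task is to find how finely a single random train resolves the parameters of a synapse, given that each release alters all later decisions.

Section 2 describes the model, and section 3 states the results. The longer proofs are in the Appendix.

## 2 A Model for a Synapse with Several Time Scales

A spike train $t_1<\dots<t_n$ produces a release pattern $\underline q\in\{R,F\}^n$. As in [Maass and Zador, 1999], spike $t_i$ causes a release, given the past, with probability $1-e^{-C(t_i)V(t_i)}$. Facilitation is described by

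$$C(t)=C_0+\sum_{t_i<t}\alpha\, e^{-(t-t_i)/\tau_C},\qquad C_0\ge0,\ \alpha>0 .$$

Depletion is described by finitely many *pools*:

$$V(t)=\sum_j\max\big(0,\;V_{0,j}-L_j(t)\big),\qquad L_j(t)=\sum_{t_i<t,\ q_i=R}v_j(t-t_i).$$

Pool $j$ has *capacity* $V_{0,j}>0$, *recovery function* $v_j$ and *load* $L_j$. Its *content* is the $j$th summand of $V(t)$. We consider three classes of synapses.

* **One pool with $k$ time scales.** Here $v(s)=\sum_{l=1}^k b_le^{-\beta_ls}$ with $b_l,\beta_l>0$. The case $k=1$ is the original model, since $b_1$ can be absorbed into $V_0$, $C_0$ and $\alpha$.
* **One pool with arbitrary time scales.** Here $v(s)=\int e^{-\beta s}d\mu(\beta)$ for a finite positive measure $\mu$ on $(0,\infty)$. This includes the power laws $(1+s/\tau)^{-p}$.
* **Separate pools.** The number of pools is arbitrary, and $v_j(s)=e^{-\beta_js}$. This is the extension of depletion suggested by Maass and Zador.

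Throughout, $\tau_C>0$ is arbitrary but fixed, as in their Theorems 3.2–3.4. All other parameters are free and may depend on the train. A pattern is *reliable* for a class if synapses of that class produce it with probability arbitrarily close to 1. The numbers of reliable patterns for the three classes are denoted by $\mathcal N_k$, $\mathcal N_\infty$ and $\mathcal N_{\rm pools}$.

A *Poisson train* consists of the first $n$ points of a Poisson process on $(0,\infty)$ with some constant rate $\nu$.

## 3 Results

### 3.1 Reliable Patterns Are Greedy

Call $Z(t)=\max_j(V_{0,j}-L_j(t))$ the *reserve* of the synapse. A *greedy* synapse releases at $t_i$ exactly if $Z(t_i)>0$. We call its pattern greedy as well.

**Theorem 3.1** *For any train of $n\ge2$ spikes and each of the three classes, the reliable patterns are $F^n$, the greedy patterns of $t_1,\dots,t_n$, and the greedy patterns of $t_2,\dots,t_n$ preceded by $F$.*

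**Proof:** These patterns are obtained, respectively, from $C_0=0$ and $\alpha\to0$, from $C_0\to\infty$, and from $C_0=0$ and $\alpha\to\infty$.

Conversely, let $\underline q\ne F^n$ be reliable. There is a $K$, depending only on the train and $\tau_C$, with $C(t_j)\le K\,C(t_i)$ for all $j$ and all $i\ge2$. Choose a synapse that makes $\underline q$ so likely that, along $\underline q$, we have $CV>1$ at every release and $CV<1/(nK)$ at every failure. Then the value of $V$ at any release exceeds the sum of its values at all failures $i\ge2$.

Lower the capacity of each pool by its largest content at these failures, and delete pools whose capacity becomes 0. Now all pools are empty at these failures, while some pool is nonempty at each release. ∎

### 3.2 A Fixed Number of Time Scales

Each recovery time scale multiplies the repertoire by a factor of order $n^4$.

**Theorem 3.2** *For a Poisson train of $n$ spikes and fixed $k$, we have $E\,\mathcal N_k=\Theta(n^{4k})$. More precisely, there is an absolute constant $c$ with*

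$$E\,\mathcal N_k\le(ck^3n^4)^k\qquad\text{for }1\le k\le n,$$

*and for fixed $k$ and $x>0$ we have $\Pr[\mathcal N_k<xn^{4k}]\le c_kx+o(1)$, where $c_k$ depends only on $k$.*

Appendix A.2 contains the proof. For intuition, let the train last one unit of time. The pool can become nonempty about $n$ times. A parameter change of size $\epsilon$ moves each of these moments by about $\epsilon$, and so past a spike with probability about $n\epsilon$. Hence each of the $2k$ parameters is resolved to precision $n^{-2}$.

### 3.3 Arbitrarily Many Time Scales in One Pool

On a specially chosen train, one pool with enough time scales can produce every pattern that begins with $R$. Let $N_i$ count the releases among the first $i$ letters of the pattern, and choose $b_l\ge0$ with $\sum_{l\ge i}b_l=1/(N_i-\frac12)$. Take $t_i=K^i$, $\beta_l=K^{-l-1/2}$ and $V_0=1$. As $K\to\infty$, the load at $t_i$ tends to $N_{i-1}/(N_i-\frac12)$. This is below 1 at releases and above 1 at failures.

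A typical train behaves differently. Beyond about $\ln^2n$ time scales, the logarithm of the repertoire grows by at most a constant factor.

**Theorem 3.3** *There are absolute constants $c_1,c_2>0$ such that, with probability tending to 1, a Poisson train of $n$ spikes satisfies*

$$c_1\min(k,\ln^2n)\,\ln n\;\le\;\ln\mathcal N_k\;\le\;c_2\min(k,\ln^2n)\,\ln n$$

*simultaneously for all $k\in\{1,2,\dots,\infty\}$.*

This is proved in Appendix A.3.

### 3.4 Separate Pools

A single pool adds up its time scales before comparing the result with its capacity. Separate pools each make their own comparison, so different pools can control different parts of the train. This gives a much larger repertoire, although still a vanishing fraction of all $2^n$ patterns.

**Theorem 3.4** *There are absolute constants $c_1,c_2>0$ such that, with probability tending to 1, a Poisson train of $n$ spikes satisfies*

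$$c_1n^{2/3}\;\le\;\ln\mathcal N_{\rm pools}\;\le\;c_2n^{2/3}.$$

*Synapses with $O(n^{2/3})$ pools suffice for the lower bound.*

This is proved in Appendix A.4.

## 4 Discussion

The logarithm of the repertoire measures how much information plasticity can store in the reliable response to one spike train. On a Poisson train, with $\tau_C$ fixed, it is about $4\log_2n$ bits for the original model. It is of order $\log^3n$ for one pool with any mixture of time scales, and of order $n^{2/3}$ for separate pools. Thus two natural ways of adding time scales have very different computational power.

These statements are asymptotic. They allow unbounded $C_0$ and $\alpha$, and our lower bounds use capacities that grow with $n$. We have not determined the leading constants. Nor have we treated a tunable $\tau_C$, or patterns whose probability stays bounded away from 1.

## A Appendix

### A.1 Three Lemmas

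By Theorem 3.1 it suffices to count greedy patterns of $t_1,\dots,t_n$, because $t_2,\dots,t_n$ is a shifted Poisson train. Since all recovery rates are free, we may rescale time and choose $\nu$. We assume that $n$ is large.

Suppose that times are marked, and that the mark at $t$ depends only on the past before $t$, which may include independent coin tosses. Let $J$ be the number of spikes at marked times and $Y$ the total marked time, both up to some stopping time. The exponential martingale of the Poisson process [Brémaud, 1981] gives

$$E\big[z^Je^{(1-z)\nu Y}\big]\le1\qquad(z\ge0,\ 0^0=1).\tag{1}$$

A *rule* labels every time $t$ with $R$, $F$ or "?", depending only on the spikes and releases before $t$. A pattern *obeys* the rule if it agrees with it at all spikes labelled $R$ or $F$. Its *cost* is the total time in $[0,t_n]$ labelled "?".

**Lemma A.1** *The expected number of patterns that obey a given rule at cost at most $y$ is at most $e^{\nu y}$.*

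**Proof:** Follow the rule, tossing a fair coin at spikes labelled "?". Given the train, an obeying pattern that needs $J$ tosses arises with probability $2^{-J}$. Now use (1) with $z=2$. ∎

For upper bounds we take $\nu=4n$. Then $\Pr[t_n>1]\le2^ne^{-2n}\le2^{-n}$, so we need only count patterns on the event $t_n\le1$.

Two greedy synapses *collide* if they produce the same pattern on the spikes in $[0,1]$. Their *disagreement time* $Y$ is the total time in $[0,1]$ at which exactly one of them has positive reserve. Taking $z=0$ in (1) gives the next lemma.

**Lemma A.2** *For two fixed greedy synapses, $\Pr[\text{they collide and }Y\ge y]\le e^{-\nu y}$.*

We will combine it with the following consequence of the Cauchy–Schwarz inequality. If $N$ synapses have $P$ colliding ordered pairs, the diagonal included, then they produce at least $N^2/P$ patterns.

For lower bounds we take $\nu=n/2$, and divide time into cells of length $1/\nu$. A train is *typical* if $[0,1]$ contains at most $n$ spikes, and every open interval $I\subset[0,1]$ contains at least $\nu|I|/2-\ln^2n$ occupied cells. Cells are occupied independently with probability $1-1/e>1/2$. By Hoeffding's inequality and a union bound, a Poisson train is typical with probability $1-o(1)$.

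Call a greedy synapse *$(V,\kappa)$-regular* if $\kappa V\le\nu/8$ and the following hold on $[0,1]$:

* $Z\le Z(0)=V$;
* each release lowers $Z$ by an amount in $[1,\kappa]$;
* between releases $Z$ rises at rate at most $\kappa V$, and at rate at least $V/\kappa$ while $Z\le0$.

A *recovery* is a pair of consecutive spikes with outcomes $FR$.

**Lemma A.3** *On a typical train, a $(V,\kappa)$-regular synapse satisfies:*

*(a) $\int_0^1|Z|\le4V^2/\nu+\ln^2n+\kappa$.*

*(b) If $\kappa$ and $\eta=V/\nu$ are constants, then every interval $I\subset[4\eta,1]$ with $|I|\ge n^{-3/4}$ contains $\Omega(n|I|)$ recoveries.*

**Proof:** Clearly $Z\ge-\kappa$. Let $t\ge4V/\nu$, and let $s$ be the supremum of the times up to $t$ with $Z\le0$, or $s=0$ if there are none. All spikes in $(s,t)$ cause release. So if $Z(t)>0$, then

$$Z(t)\le Z(s+)-\tfrac38\nu(t-s)+\ln^2n\le\ln^2n ,$$

because either $Z(s+)\le0$, or $s=0$ and $Z(s+)=V\le\nu t/4$. This proves (a).

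It also shows that $I$ contains at most $\ln^2n+\kappa+\nu|I|/8$ releases. Hence at least $\nu|I|/4$ cells of $I$ contain a failure. A run of consecutive failures lasts at most $\kappa^2/V$, and so meets at most $\kappa^2/\eta+2$ cells. Thus $\Omega(n|I|)$ maximal runs have a failure in $I$. All but the last end with a recovery in $I$. ∎

### A.2 Proof of Theorem 3.2

**Lower bound.** In this part constants may depend on $k$. Let $\theta=(b_l,\beta_l)_{l\le k}$ range over the box $b_l\in[1,2]$, $\beta_l\in[2l-1,2l]$. Take the capacity $V=\eta\nu$, where $\eta$ is a small constant. These synapses are $(V,4k)$-regular. Hence they release at most $12kV$ times in $[0,1]$.

Let $v,\bar v$ belong to $\theta,\bar\theta$, and put $w=v-\bar v$ and $d=\|\theta-\bar\theta\|_1$. On $[0,1]$ we have

$$\|w\|_\infty+\|w'\|_\infty=O(d),\qquad \max_t\Big|\int_0^tw\Big|=\Omega(d).\tag{2}$$

The second bound holds by compactness. Indeed, the map from $\theta$ to the primitive of $v$ is injective and has injective differential, since functions $e^{-\beta s}$ and $se^{-\beta s}$ with distinct $\beta$ are linearly independent.

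Suppose that the two synapses collide on a typical train, and let $\Delta=L-\bar L$. Writing $*$ for convolution on $[0,t]$, we have

$$v*\Delta=w*L=V\int_0^tw-w*Z .$$

Lemma A.3(a) gives $\|Z\|_1\le5\eta V$. For small $\eta$, (2) therefore gives $\|\Delta\|_1=\Omega(Vd)$. The total variation $T$ of $\Delta$ is $O(Vd)$. Neither implied constant depends on $\eta$.

Divide $[0,1]$ into $K$ equal intervals. Since $\Delta(0)=0$, on some interval other than the first we have $\inf|\Delta|\ge\|\Delta\|_1-2T/K$. Fix $K$ so that this is $\Omega(Vd)$, and then fix $\eta\le1/(4K)$.

By Lemma A.3(b) this interval contains $\Omega(n)$ recoveries. During each of them both reserves pass through 0. They differ by $\Omega(Vd)$ and rise at rate $O(V)$, so their zeros are $\Omega(d)$ apart. Hence $\nu Y=\Omega(n^2d)$.

Now restrict $\theta$ to the grid of spacing $n^{-2}$, which has $N\ge n^{4k}$ points. By Lemma A.2, the probability that the train is typical and two given grid points collide decays exponentially in their lattice distance. So on typical trains the expected number of colliding pairs is $O(N)$. Markov's inequality and the bound $N^2/P$ give the claim.

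**Upper bound.** Replace $v$ by $u=v/V_0$, so that the capacity is 1. Only one greedy pattern has a single release. We sort the others by the value $M=n2^{-i}\ge2$ for which their number of releases lies in $(M/2,M]$. Put $\epsilon=1/(nM)$.

Let $\tilde u$ be a positive sum of decaying exponentials, regarded as a function on $\mathbf R$. Say that $u$ is *$\epsilon$-close* to $\tilde u$ if for all $s\in[0,1]$

$$\min(u(s),2)\le e^{\epsilon}\tilde u(s-\epsilon)+\epsilon/M,\qquad \min(e^{-\epsilon}\tilde u(s+\epsilon),2)\le u(s)+\epsilon/M.\tag{3}$$

**Lemma A.4** *Fix $\tilde u$. Consider the patterns with between 2 and $M$ releases that are greedy for some $u$ that is $\epsilon$-close to $\tilde u$. Their expected number on the event $t_n\le1$ is $O(n)$. It is $O(1)$ if all decay rates of $\tilde u$ are at least $1/M$.*

**Proof:** Let $r_1<r_2<\dots$ be the release times. The function

$$\Lambda_m(t)=\ln\sum_{j\le m}\tilde u(t-r_j)$$

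is a convex decreasing bijection of $\mathbf R$. Let $[x_m,y_m]$ be the interval on which $|\Lambda_m|\le3\epsilon$.

Consider a spike $t$ that is preceded by exactly $m\ge1$ releases. Summing (3) over these releases shows that a failure at $t$ implies $\Lambda_m(t-\epsilon)\ge-3\epsilon$, and that a release implies $\Lambda_m(t+\epsilon)\le3\epsilon$. So the pattern obeys the following rule. Release at the first spike. After $m$ releases, use the label $F$ before $x_m-\epsilon$, the label $R$ after $y_m+\epsilon$, and "?" in between.

The newest term of the sum is its largest, so $\Lambda_{m+1}\ge\Lambda_m+1/(2M)$. Hence $\Lambda_m(x_{m+1})\le-3\epsilon-1/(4M)$. Thus $x_{m+1}>y_m$, and convexity gives

$$y_m-x_m\le24M\epsilon\,(x_{m+1}-y_m)=\frac{24}n\,(x_{m+1}-y_m).$$

The gaps $[y_m,x_{m+1}]$ are disjoint. If $[x_m,y_m]$ meets $[0,1]$ and there is an $(m+2)$nd release, then this gap lies in $[0,2]$. The cost up to the next-to-last release is therefore at most $2M\epsilon+48/n=50/n$.

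If all rates are at least $1/M$, the two remaining intervals $[x_m,y_m]$ have length at most $6/n$ each, and Lemma A.1 gives $O(1)$. In general, change the rule so that it uses the label $F$ once the cost reaches $51/n$. Our pattern then differs in at most one letter from a pattern that obeys the new rule. This gives $O(n)$. ∎

It remains to find few functions $\tilde u$ that approximate every $u$. For $s\le1$, some interval of length $s$ contains at least $Ms/4$ releases. The last of these occurs at load below 1, so $(Ms/4-1)u(s)<1$. Also $u(1)<1$, since there are two releases. With $s_0=\min(1,8/M)$ we obtain

$$u(s_0)\le1,\qquad Mu(s)\le8/s\quad(s_0\le s\le1).\tag{4}$$

Put $\epsilon'=\epsilon/k$. If each of the $k$ terms $f(s)=(b/M)e^{-\beta s}$ of $u$ is $\epsilon'$-close to an exponential $\tilde f$, then $u$ is $\epsilon$-close to their sum.

*Terms with $\beta\le M$.* Let $1+\beta\in[B,2B)$ with $B\in\{1,2,4,\dots\}$. Taking $s=\max(s_0,1/(1+\beta))$ in (4) shows that $b=O(B)$.

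Put $h=\epsilon'B/4$, and round $\beta$ up to a multiple of $h$. Round $b$ up to a multiple of $\epsilon'$ if $b\le1/B$, and to an integer power of $e^h$ otherwise. The factors and shifts in (3) raise and lower $\tilde f$ by a factor of at least $e^{4h}$, so $f$ is $\epsilon'$-close to $\tilde f$. The number of outcomes is

$$O\Big(\sum_B\frac1{\epsilon'}\cdot\frac{\ln2B}{\epsilon'B}\Big)=O(k^2n^2M^2).$$

Only $P_0=O(k^2n^2M)$ of them have a rate below $1/M$.

*Terms with $\beta>M$.* Define $p<p'$ by $f(p)=2$ and $f(p')=\epsilon'/M$. Then $p\le8/M$ by (4), and $p'-p=O(\ln n/M)$. If $p'\le0$, take $\tilde f(s)=(\epsilon'/M)e^{-s}$.

Otherwise round $p$ down and $p'$ up to multiples of $\epsilon'$, and let $\tilde f$ take the same two values at the rounded points. Between these two levels the graphs of $f$ and $\tilde f$ have horizontal distance at most $\epsilon'$, which implies $\epsilon'$-closeness. There are $O(k^2n^2\ln^2n)$ outcomes, all with rate at least 1.

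In total each term has $P_1=O(k^2n^3M)$ outcomes. By Lemma A.4 the expected number of patterns for this $M$ is

$$O(P_1^k+nkP_0P_1^{k-1})\le(ck^3n^4)^k\,M/n .$$

Summing over $M=n2^{-i}$ and enlarging $c$ completes the proof. ∎

### A.3 Proof of Theorem 3.3

**Upper bound.** We show that $E\,\mathcal N_\infty\le\exp(O(\ln^3n))$. Together with Theorem 3.2, Markov's inequality and a union bound over $k\le\ln^2n$, this suffices.

We use Lemma A.4 with $M=n$ and $\epsilon=n^{-2}$. As before we may assume $u(1)<1$. Let $r\ge0$ be minimal with $u(r)\le2$, and round it up to a multiple $\tilde r$ of $\epsilon/2$. Write $u(\tilde r+s)=\int e^{-\beta s}d\mu(\beta)$, where $\mu$ has mass at most 2.

Split $(0,n^3]$ into $(0,1]$ and $O(\ln n)$ intervals, each contained in some $[B,2B]$. On $[B,2B]$, the first $p$ terms of the Taylor series of $\beta\mapsto e^{-\beta s}$ at $2B$ leave an error of at most

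$$e^{-2Bs}\sum_{j\ge p}(Bs)^j/j!\le2^{-p}.$$

On $(0,1]$ the Taylor series at 0 leaves an error $O(2^{-p})$ for $s\in[0,2]$.

By Gauss quadrature, replace $\mu$ on each interval by at most $p=O(\ln n)$ positive atoms with the same moments of order below $p$. Round all nodes and weights up to multiples of $n^{-5}$. This yields a positive sum $g$ of $O(\ln^2n)$ exponentials that is within $n^{-4}$ of $\int_{(0,n^3]}e^{-\beta s}d\mu$ on $[0,2]$. Set

$$\tilde u(s)=g(s-\tilde r)+2e^{-n^3(s-\tilde r)} .$$

There are $\exp(O(\ln^3n))$ such functions. It remains to check (3).

For $s\le\tilde r+\epsilon$ the first inequality holds because $\tilde u(s-\epsilon)\ge2$. For larger $s$ it follows from $u(s)\le g(s-\tilde r)+n^{-4}+2e^{-n}$.

For $s<r$ the second inequality holds because $u(s)>2$. For $s\ge r$ it follows from $\tilde u(s+\epsilon)\le u(s)+n^{-4}+2e^{-n/2}$.

**Lower bound.** Put $a=n^{1/100}$. Since $\mathcal N_k$ is nondecreasing in $k$, we may assume $\sqrt k\le\frac15\ln a$. Choose

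$$V=\sqrt n,\qquad\beta_l=a\,e^{l/\sqrt k}\le a^2,\qquad b_l\in\{1,\dots,\lfloor a\rfloor\}.$$

We show that no two of these $\lfloor a\rfloor^k$ synapses collide on a typical train.

They have $v\le a^2$ and are $(V,2a^2)$-regular, so $\|Z\|_1\le3a^2$ by Lemma A.3(a). If $v$ and $\bar v$ collide, then $v*\bar L=\bar v*L$. Hence for $t\le1$

$$V\Big|\int_0^t(v-\bar v)\Big|=|v*\bar Z-\bar v*Z|\le6a^4 .$$

Consider

$$H(t)=\int_t^\infty(v-\bar v)=\sum_l(b_l-\bar b_l)\,\beta_l^{-1}e^{-\beta_lt}.$$

For $t\ge1$ we have $|H(t)|\le ke^{-at}$. So the norm of $H$ in $L^2(0,\infty)$ is $O(a^4/V)=O(a^{-46})$.

By Cauchy's determinant formula (see [Borwein and Erdélyi, 1995]), the distance in $L^2(0,\infty)$ from $e^{-\beta_lt}$ to the span of the other exponentials is

$$(2\beta_l)^{-1/2}\prod_{j\ne l}\frac{|\beta_l-\beta_j|}{\beta_l+\beta_j}=(2\beta_l)^{-1/2}\prod_{j\ne l}\tanh\frac{|l-j|}{2\sqrt k}.$$

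Since $\int_0^\infty\ln\coth(x/2)\,dx=\pi^2/4$, the product is at least $e^{-\pi^2\sqrt k/2}\ge1/a$. If $b_l\ne\bar b_l$ for some $l$, the norm of $H$ is therefore at least $a^{-4}/2$. This is a contradiction. ∎

### A.4 Proof of Theorem 3.4

**Lower bound.** Let $V=\nu/2000$ and $K=\lfloor cn^{2/3}\rfloor$, with a small constant $c$. Pool $j$ has rate $\beta_j=1+j/K$ and capacity $V(1-(j/K)^2/2)$. Let $\mathcal J$ be the set of integers in $[K/40,K/20]$. For each $S\subset\mathcal J$ we take the synapse that consists of pool 0 and the pools in $S$.

At each release some pool has load below $V$. Hence there are at most $e^2V+1\le8V$ releases in $[0,1]$, and the synapse is $(V,16)$-regular.

Suppose that $S$ and $\bar S$ collide on a typical train. With $r$ ranging over their common release times, define

$$\Phi(\beta,t)=V\Big(1-\frac{(\beta-1)^2}2\Big)-\sum_{r<t}e^{-\beta(t-r)} .$$

Thus $\Phi(\beta_j,t)$ is capacity minus load for pool $j$. We have $\partial_\beta^2\Phi\le-V$, and

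$$\partial_\beta\Phi(\beta_j,t)=-Vj/K+\sum_{r<t}(t-r)e^{-\beta_j(t-r)}$$

is $8V$-Lipschitz in $t$.

Let $j\in\mathcal J$. At $t=0$ this derivative is at most $-V/40$. At $t=1/2$ it is at least $V/(4e)-V/20>0$, because the first $\lceil V\rceil$ spikes arrive before time $1/4$ and all cause release. So it vanishes at some $s_j\in[1/320,1/2]$.

On $I_j=[s_j,s_j+1/(32K)]$ its absolute value is at most $V/(4K)$. By Taylor's theorem,

$$\Phi(\beta_j,t)\ge\Phi(\beta_i,t)+V/(4K^2)\qquad(t\in I_j,\ i\ne j).\tag{5}$$

In particular the intervals $I_j$ are disjoint. By Lemma A.3(b), each contains $\Omega(n/K)$ recoveries.

Let $j\in S\setminus\bar S$, and consider a recovery in $I_j$. At its first spike pool $j$ is empty. When the reserve of $\bar S$ reaches 0, pool $j$ has content at least $V/(4K^2)$ by (5). It fills at rate at most $16V$, so this recovery adds at least $1/(64K^2)$ to the disagreement time. The same holds for $j\in\bar S\setminus S$.

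Hence $\nu Y=\Omega(n^2/K^3)\,|S\triangle\bar S|$, which is at least $|S\triangle\bar S|$ for small $c$. By Lemma A.2, the expected number of colliding pairs on typical trains is at most $(2+2/e)^{|\mathcal J|}$. With probability tending to 1 there are at most $3^{|\mathcal J|}$ such pairs, and hence at least $(4/3)^{|\mathcal J|}$ patterns.

**Upper bound.** We may assume that all capacities are at most $n$, since otherwise the pattern is $R^n$. Let $A$ be the nonempty set of past release times. A pool with rate $\beta=1/\tau$ and capacity $V$ is empty at time $t$ exactly if

$$t\le\rho(A):=\tau\ln\sum_{r\in A}e^{r/\tau}-\tau\ln V .$$

Call $\delta=\tau\ln(1+1/V)$ its *spacing*. If $A'\supset A$ contains a new release at a time $\ge t$, then the formula for $\rho$ shows that

$$\rho(A)\ge t\quad\Longrightarrow\quad\rho(A')\ge t+\delta.\tag{6}$$

At most $n$ greedy patterns contain no recovery. For the others we record the prefix up to the end of the first recovery, for which there are at most $n^2$ possibilities. By (6), pools with $\delta>1$ stay empty after this prefix, and we discard them.

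Put $\xi=n^{-1/3}$.

**Claim.** *The remaining pools can be replaced by an equivalent, possibly infinite, collection that is divided into groups $g$ with the following properties.*

1. *There is a $\delta_g\le8$ such that all pools of $g$ have spacing at least $\delta_g/8$.*
2. *The infimum $\rho_g$ of the functions $\rho$ of these pools is within $\epsilon_g=\xi(\delta_g+1/n)$ of a function $\tilde\rho_g$, for all $A$ with $1\le|A|\le n$.*
3. *The family $(\delta_g,\tilde\rho_g)_g$ belongs to a fixed list of size $\exp(O(n^{2/3}))$.*

We first deduce the theorem. After the prefix, the pattern obeys the rule that uses "?" between $\min_g(\tilde\rho_g-\epsilon_g)$ and $\min_g(\tilde\rho_g+\epsilon_g)$, with $F$ before and $R$ after. Between consecutive releases the label "?" occupies at most one interval. Its length is at most $2\epsilon_g$, where $g$ attains the first minimum.

Choose a point in each such interval. Let $t<t'$ be consecutive chosen points, with histories $A$ and $A'$, and let $g$ be the group belonging to $t'$. Then

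$$\rho_g(A)\ge t-2\epsilon_g,\qquad\rho_g(A')\le t'+2\epsilon_g .$$

By (6) we get $t'-t\ge\delta_g/8-4\epsilon_g\ge\delta_g/16-1/n$. The first interval has $\delta_g\le8$, and there are at most $n$ intervals. So their values $\delta_g$ sum to $O(1)$, and the cost is $O(\xi)$.

Since $\nu\xi=4n^{2/3}$, Lemma A.1 and property 3 give $E\,\mathcal N_{\rm pools}\le\exp(O(n^{2/3}))$. Markov's inequality gives the upper bound. It remains to prove the Claim.

*Pools with $V\le1$ or $\tau\le n^{-2}$.* These have $\tau<2$ and $|\tau\ln V|\le1$. The derivative of $\tau\ln\sum_Ae^{r/\tau}$ with respect to $\tau$ is the entropy of a distribution on $A$, and so lies in $[0,\ln n]$. At $\tau=0$ we give this function its limiting value $\max A$.

Round $\tau$ to 0 if $\tau\le n^{-2}$, and otherwise down to a number $n^{-2}(1+\xi/\ln n)^i$. Group the pools by the rounded value, and let $\delta_g$ be this value. To define $\tilde\rho_g$, use it together with the least value of $-\tau\ln V$ in the group, rounded to a multiple of $n^{-2}$. Properties 1 and 2 hold. There are $O(\xi^{-1}\ln^2n)$ possible groups, and hence $\exp(O(n^{1/3}\ln^3n))$ outcomes.

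*All other pools.* These have $1<V\le n$ and $1/(2n)\le\beta<n^2$. Group them according to $\beta\in[B,2B)$ and $V\in[W,2W)$, where $B$ and $W$ are integer powers of 2. This gives $O(\ln^2n)$ groups. Put $\delta_g=1/(BW)$.

Call a list of at most $2n$ release ages $s_i\in[0,1]$ *blocking* if it leaves every pool of the group empty. Define

$$\Lambda^*(\beta)=\inf_{\text{blocking lists}}\ \ln\sum_ie^{-\beta s_i}\qquad(B\le\beta\le2B).$$

Replace the group by the pools with rate $\beta$ and capacity $e^{\Lambda^*(\beta)}$, for all $\beta\in[B,2B]$. The blocking lists stay the same, so the new group is equivalent to the old one.

A list of $2W$ zeros is blocking, so the new capacities are at most $2W$. Thus both old and new pools have spacing at least $\delta_g/8$. The old ones have spacing at most 1, so $\delta_g\le8$. This is property 1.

Fix a blocking list, and write $L_\beta=\sum_ie^{-\beta s_i}$. Then $L_B\ge W$, and the Cauchy–Schwarz inequality gives $L_\beta\ge L_{2B}\ge W^2/(2n)$. Give $s_i$ the probability $e^{-\beta s_i}/L_\beta$. A second application of Cauchy–Schwarz gives

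$$E\,e^{\beta s/2}\le\sqrt{2n/L_\beta}\le2n/W .$$

Consequently $E(Bs)^2\le\sigma^2$, where $\sigma=\min\big(B,\,c\ln(4n/W)\big)$ for an absolute constant $c$. So on $[1,2]$ the function $x\mapsto\ln L_{Bx}$ has first derivative bounded by $\sigma$ and second derivative bounded by $\sigma^2$.

Taking the infimum over lists, we see that $\sigma^2x^2/2-\Lambda^*(Bx)$ is convex and $(\sigma+2\sigma^2)$-Lipschitz. Moreover $\Lambda^*(B)\in[\ln W,\ln2W]$.

By [Bronshtein, 1976], the convex 1-Lipschitz functions from a unit interval to $[-1,1]$ have a $\gamma$-net of size $\exp(O(\gamma^{-1/2}))$ in the supremum norm. Take $\gamma=\xi(1/W+B/n)$. After rescaling, $\Lambda^*$ can be specified to within $\gamma$ from a list whose size has logarithm

$$O\Big(\sqrt{(\sigma+\sigma^2)/\gamma}+\ln n\Big).$$

This determines $\rho_g$ to within $\gamma/B=\epsilon_g$, which is property 2.

For $B\le1$ the square root is $O(\sqrt{BW/\xi})$. For $B>1$ it is

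$$O\big(\xi^{-1/2}(nW/B)^{1/4}\ln(4n/W)\big).$$

Summed over all powers of two $B$ and $1\le W\le n$, these bounds give $O(\sqrt{n/\xi})=O(n^{2/3})$. This is property 3. ∎
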